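# The cost of symmetric edge shrinkage for estimating direct effects in Gaussian chain graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Gaussian chain graph with $p$ predictors, $q$ outcomes, $s$ direct effects and $m$ residual edges, the known posterior contraction rate for the direct effects under spike-and-slab LASSO priors deteriorates with $m$. The minimax rate does not. We show that no prior treating the residual edges symmetrically can close this gap while keeping the known guarantee. We assume bounded spectra, a well-conditioned design, $p,q=o(n/\log n)$, and polynomial growth of $q$. When $p\le q$, every such prior has squared error at least of order $q\log n/n$ on a model with boundedly many direct effects, where $\log n/n$ is achievable. We also find the best squared rate among symmetric priors that adapt to the total sparsity. When both matrices are polynomially sparse and $s$ exceeds a constant, it is $(s+\min\{m,s^2\})\log n/n$ if $s$ is known and $(s+\min\{m,sq\})\log n/n$ if it is not. The lower bounds extend to global maximizers of symmetrically penalized likelihoods.

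## 1 Introduction

### 1.1 Motivation: Many weak interactions

Suppose that a drug acts on a few bacterial taxa, each of which interacts weakly with many others. Every single interaction may be too small to detect. Together, however, they can visibly shift the abundance of taxa that the drug never touches. An analysis that discards the interactions must find another explanation for these shifts, and the obvious candidate is a direct effect of the drug.

The Gaussian chain graph model is designed to separate the two explanations. Given predictors $x\in\mathbb R^p$, the outcomes $y\in\mathbb R^q$ follow

$$
y\mid x\sim\mathcal N(\Omega^{-1}\Psi^\top x,\ \Omega^{-1}).\tag{1}
$$

The $p\times q$ matrix $\Psi$ holds the direct effects, and $B=\Psi\Omega^{-1}$ holds the marginal effects. The non-zero off-diagonal entries of the precision matrix $\Omega$ are the *edges* between outcomes.

### 1.2 Must the edges affect the rate?

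Shen, Solís-Lemus and Deshpande (2022) fit (1) with the chain graph spike-and-slab LASSO (cgSSL), which places a sparsity prior on each entry of $\Psi$ and each possible edge. Suppose that the truth $(\Psi_\star,\Omega_\star)$ has $s$ direct effects and $m$ edges, and that the design is well conditioned. Under their Assumptions A1–A4, their Theorem 1 and Corollary 1 give

$$
\|\Psi-\Psi_\star\|_F^2+\|\Omega-\Omega_\star\|_F^2\le M\max\{p,q,s,m\}\frac{\log n}{n}\tag{2}
$$

with posterior probability tending to one, for some constant $M$. They also argue informally that $\Psi$ cannot be easier to estimate than $\Omega$.

In fact it can be much easier. A linear program borrowed from discriminant analysis has squared error $O(s\log n/n)$ for every $m$ (Proposition 1). One might then hope to remove $m$ from the posterior rate for $\Psi$ through a sharper proof, different tuning, or another shrinkage distribution. We show that none of these succeeds.

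### 1.3 Our contributions

We study *edge-symmetric* priors, which are unchanged when the off-diagonal entries of $\Omega$ are permuted. Nothing is assumed about their shape or about the prior on $\Psi$. All results assume bounded spectra and the design and dimension conditions B1–B2 of Section 4.

Theorem 1 constructs two chain graphs at which no edge-symmetric posterior can be simultaneously accurate. It has three consequences.

First, the term $m$ in (2) is needed for $\Psi$ alone. When $p\le q$, every edge-symmetric prior satisfying (2) loses a factor of order $q$ on a model with boundedly many direct effects (Corollary 1).

Second, the loss persists when the prior is tuned to both $s$ and $m$. When $n\ge q^4$, $s\ge2$ and $m=o(q^2)$, any improvement on the unregularized squared rate $q^2/n$ for $\Omega$ rules out the squared rate $\min\{m,s^2\}/n$ for $\Psi$ (Corollary 2).

Third, together with a matching upper bound, it gives the best rate among edge-symmetric priors that adapt to total sparsity in the sense of Definition 2 (Theorem 2). For polynomially sparse matrices and $s$ above a constant, the rates are as follows.

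| Procedure | Squared error for $\Psi$, in units of $\log n/n$ |
|---|---|
| Best estimator | $s$ |
| Best adaptive edge-symmetric prior, $s$ known | $s+\min\{m,s^2\}$ |
| Best adaptive edge-symmetric prior, $s$ unknown | $s+\min\{m,sq\}$ |
| Upper bound (2) | $\max\{p,q,s,m\}$ |

Section 2 reviews related work. Section 3 defines the priors and the two chain graphs. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Direct effects in related graphical models

Penalized likelihood methods for (1) include those of Yuan and Zhang (2014) and McCarter and Kim (2014). Shen and Solís-Lemus (2020) gave a Bayesian LASSO version. These methods regularize $\Psi$ and $\Omega$ jointly.

Other work avoids regularizing $\Omega$. Cai and Liu (2011) estimated a sparse discriminant direction, which has the same form as a row of $\Psi$, without estimating the precision matrix. Proposition 1 is their argument applied to (1), and we include it only as a benchmark. Ma, Lu and Liu (2017) estimated an $s$-sparse off-diagonal block of a precision matrix whose diagonal blocks may be dense. Their squared error bound grows like $s^2$. None of these papers limits what a whole class of priors can achieve.

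### 2.2 Nuisance shrinkage & lower bounds

It is well known that shrinking a nuisance parameter can bias a target parameter. Hahn et al. (2018) call this regularization-induced confounding. Robins and Ritov (1997) and Ritov et al. (2014) gave examples in which natural priors estimate a functional poorly. Linero (2021) computed the bias of ridge priors for a treatment effect and showed that independent spike-and-slab priors concentrate on negligible confounding. These are the closest precedents for our mechanism. Their concern is typically a prior that ignores the design, whereas our priors may depend on the design in any way.

Castillo (2008), Castillo and van der Vaart (2012) and Bhattacharya et al. (2016) proved posterior lower bounds for particular families of priors by estimating prior masses. Zhang, Wainwright and Jordan (2017) proved a lower bound for coordinate-separable penalties in sparse regression, using local optima on ill-conditioned designs. Our lower bound uses no prior mass estimate, and it concerns global optima on well-conditioned designs.

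## 3 Introducing edge-symmetric priors

### 3.1 The class of priors

Fix $K>1$ and write $\theta=(\Psi,\Omega)$. Let $\Theta$ be the set on which $\|\Psi\|_{\rm op}\le K$ and the eigenvalues of $\Omega$ lie in $[1/K,K]$. Let $\Theta(s,m)$ contain the members of $\Theta$ with at most $s$ direct effects and at most $m$ edges. We write $\|\cdot\|_{\rm off}$ for the Frobenius norm of the off-diagonal part of a matrix, and set $\delta^2=\log n/n$. Dimensions, sparsity levels and priors may all depend on $n$.

A permutation $\sigma$ of the $\binom q2$ pairs of outcomes acts on $\theta$ by rearranging the off-diagonal entries of $\Omega$. It leaves $\Psi$ and the diagonal of $\Omega$ in place.

**Definition 1 (Edge symmetry).** A prior $\Pi$ is *edge-symmetric* if $\Pi(\sigma E)=\Pi(E)$ for all $\sigma$ and all Borel sets $E$ with $E\cup\sigma E\subset\Theta$. A penalty is edge-symmetric if $\operatorname{pen}(\sigma\theta)=\operatorname{pen}(\theta)$ whenever $\theta,\sigma\theta\in\Theta$. Both may depend on the design, but not on the outcomes.

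For example, draw $\Psi$ and the diagonal from any law, draw the off-diagonal entries i.i.d. from any law, and truncate to $\Omega\succ\tau I$ with $0\le\tau<1/K$. This prior is edge-symmetric, as is any mixture of such priors. The class therefore contains the cgSSL with every tuning, with or without hyperpriors. Edge-symmetric penalties include $\ell_1$, $\ell_0$, SCAD and sorted $\ell_1$ penalties on the edges, combined with any penalty on $\Psi$.

### 3.2 Adaptive priors

Let $t$ be a known upper bound on the number of direct effects. The choice $t=pq$ expresses no knowledge.

**Definition 2 (Adaptation).** A prior is *$t$-adaptive* if there is a constant $M\ge1$ with the following property. Along every sequence $\theta_\star\in\Theta(s,m)$ with $1\le s\le t$ and $(s+m)\delta^2\to0$, the expected posterior probability of

$$
\|\Psi-\Psi_\star\|_F^2+\|\Omega-\Omega_\star\|_{\rm off}^2\le M(s+m)\delta^2,\qquad
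\|\Omega-\Omega_\star\|_F^2\le M(q+s+m)\delta^2\tag{3}
$$

tends to one.

Our upper bound uses the following prior, denoted $\Pi_t$. Independently, let each entry of $\Psi$ and each entry above the diagonal of $\Omega$ be standard Laplace with probability $\eta=n^{-\alpha}$ and zero otherwise. Here $\alpha$ is a large constant depending only on $K$. Let the diagonal entries be independent standard exponentials. Then condition on $\Psi$ having at most $t$ non-zero entries and on $\theta\in\Theta^+$, where $\Theta^+$ is $\Theta$ with $2K$ in place of $K$. This prior is edge-symmetric.

### 3.3 Two chain graphs

Partition the outcomes into sets $U,V,W$ with $|U|=a\ge1$, $|V|=b\ge1$ and $a+b\le q/2$. Put

$$
u=\mathbf 1_U/\sqrt a,\qquad v=\mathbf 1_V/\sqrt b,\qquad J=uv^\top+vu^\top .
$$

Let $\Omega_1$ be diagonal, with entries $1$ on $U\cup V$ and $\sqrt K$ on $W$. For small $h>0$, define

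$$
\theta_0=(\Psi_0,\Omega_0)=(e_1u^\top,\ \Omega_1+hJ),\qquad
\theta_1=(\Psi_1,\Omega_1)=\big(e_1(u-\tfrac h2v)^\top,\ \Omega_1\big).\tag{4}
$$

Then $\theta_0\in\Theta(a,ab)$ and $\theta_1\in\Theta(a+b,0)$. Under $\theta_0$, the first predictor has a marginal effect of about $-hv$ on $V$, which is entirely indirect. Under $\theta_1$, the marginal effect is half as large and entirely direct. We write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation under $\theta_i$.

## 4 Asymptotic theory of edge-symmetric priors

### 4.1 Proof strategy

The lower bound has two steps. We first show that an edge-symmetric posterior keeps $u^\top\Omega v$ near zero under both models. By chance, many pairs inside $W$ look more strongly associated than the true edges between $U$ and $V$. We call these pairs *decoys*. A posterior that is accurate for $\Omega$ must leave most decoys nearly empty. Moving the $U$–$V$ entries onto empty decoys then raises the likelihood without changing the prior.

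The second step uses the ordering implied by a monotone likelihood ratio (Karlin and Rubin, 1956). With $u^\top\Omega v$ held near zero, a larger marginal effect on $V$ pushes every posterior towards a larger direct effect. The models in (4) have these two quantities in opposite orders, so the posterior must fail at one of them.

For the upper bound, we condition on most entries of $\Omega$. Covariance selection (Dempster, 1972) adjusts the remaining entries so that the population score in the free coordinates vanishes exactly at the true $\Psi$. Errors in the conditioned entries then drop out of the rate.

### 4.2 Limits on contraction

Let $X$ and $Y$ be the $n\times p$ and $n\times q$ data matrices, with $X$ fixed and the rows of $Y$ independent. All results use the following assumptions.

- **B1** Design: $G=X^\top X/n$ has unit diagonal and eigenvalues in $[1/K,K]$.
- **B2** Dimensions: $\max\{p,q\}\delta^2\to0$, and $q\ge n^\gamma$ for a fixed $\gamma\in(0,1)$.

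**Theorem 1 (Two-point obstruction).** There are constants $c_1,c_2\in(0,1)$, depending only on $K$, for which the following holds. Let $L\to\infty$ with $L\le\log q$, and take $h^2=c_1abL/n$ in (4). Let $\rho\to0$ and $r\ge h$ satisfy

$$
nr^2\le q^2e^{-L},\qquad r\big(r+\sqrt{q/n}\big)=o(h).\tag{5}
$$

For $i=0,1$, define

$$
\mathcal N_i=\Big\{\theta:\ \|\Psi-\Psi_i\|_F\le c_2h,\ \ \|\Omega-\Omega_i\|_{\rm off}\le r,\ \ \max_k|(\Omega-\Omega_i)_{kk}|\le\rho\Big\}.
$$

Then every edge-symmetric prior satisfies

$$
\mathbb E_0\Pi(\mathcal N_0\mid Y)+\mathbb E_1\Pi(\mathcal N_1\mid Y)\le1+o(1).
$$

If $\hat\theta$ is a global maximizer of the log-likelihood minus an edge-symmetric penalty, with finite objective value, then

$$
\mathbb P_0(\hat\theta\in\mathcal N_0)+\mathbb P_1(\hat\theta\in\mathcal N_1)\le1+o(1).
$$

Since $nh^2\to\infty$, the data distinguish $\theta_0$ from $\theta_1$ with vanishing error. The obstruction comes from the symmetry of the procedure.

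**Corollary 1 (Sharpness of the cgSSL bound).** Let $p\le q$. Suppose that an edge-symmetric posterior satisfies (2) along every sequence $\theta_\star\in\Theta(s,m)$ for which the right side tends to zero. Then there are constants $a_0,c>0$ such that, whenever $a_0\le a\le q^{1-\gamma}$ and $aq\delta^2\to0$, some $\theta_\star\in\Theta$ with $a$ direct effects and $m=a\lfloor q/4\rfloor$ edges satisfies

$$
\mathbb E_\star\Pi\big(\|\Psi-\Psi_\star\|_F^2\le c\,m\delta^2\mid Y\big)\to0 .
$$

This should be compared with what an unrestricted estimator achieves.

**Proposition 1 (Benchmark, after Cai and Liu, 2011).** There is a linear programming estimator $\hat\Psi$, not depending on $s$ or $m$, such that $\|\hat\Psi-\Psi_\star\|_F^2\le Cs\delta^2$ with probability tending to one, uniformly over $\Theta(s,\binom q2)$. The constant $C$ depends only on $K$.

For example, let $p=q=\lfloor n^{0.9}\rfloor$ and hold $a\ge a_0$ fixed. A posterior covered by Corollary 1 has squared error of order $n^{-0.1}\log n$, while the linear program has squared error $O(n^{-1}\log n)$.

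We say that a posterior *contracts over a class at squared rate* $\varepsilon^2$ if, for some constant $M$, the expected posterior probability of a squared Frobenius error above $M\varepsilon^2$ tends to zero uniformly over the class.

**Corollary 2 (Any gain for $\Omega$ has a cost).** Let $n\ge q^4$, $s\ge2$ and $1\le m=o(q^2)$. Consider an edge-symmetric prior, which may depend on $s$ and $m$. If its posterior for $\Omega$ contracts over $\Theta(s,m)$ at a squared rate $o(q^2/n)$, then its posterior for $\Psi$ does not contract over $\Theta(s,m)$ at squared rate $\min\{m,s^2\}/n$.

### 4.3 The best adaptive rate

**Theorem 2 (Matching bounds).** Let $1\le s\le t$ and $(s+m)\delta^2\to0$, and put $d=\min\{m,st,sq\}$.

(i) The prior $\Pi_t$ is $t$-adaptive, and its posterior for $\Psi$ contracts over $\Theta(s,m)$ at squared rate $(s+d)\delta^2$.

(ii) For every edge-symmetric $t$-adaptive prior there is a constant $s_0$, depending only on $K$, $\gamma$ and $M$, such that if $s\ge s_0$ and $s_0\le m\le q^{2-\gamma}$, then some $\theta_\star\in\Theta(s,m)$ satisfies

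$$
\mathbb E_\star\Pi\big(\|\Psi-\Psi_\star\|_F^2\le c\,d\delta^2\mid Y\big)\to0 .
$$

Here $c>0$ depends only on $K$ and $\gamma$.

The term $s\delta^2$ is necessary for every procedure when $s\le(pq)^{1-\gamma}$. Indeed, with $\Omega=I$ known, (1) is a well-conditioned sparse regression with minimax squared error of order $s\log(pq/s)/n$ (Raskutti, Wainwright and Yu, 2011). The packing used in that bound shrinks to zero and so lies in $\Theta(s,0)$. Moreover, any posterior contraction rate is attained by a point estimator (Ghosal, Ghosh and van der Vaart, 2000, Theorem 2.5). Since $d\le s$ when $m<s_0\le s$, the squared rate

$$
\big(s+\min\{m,st,sq\}\big)\frac{\log n}{n}
$$

is exact for $s_0\le s\le(pq)^{1-\gamma}$ and $m\le q^{2-\gamma}$. The choices $t=s$ and $t=pq$ give the middle rows of the table in Section 1.3.

Corollaries 1 and 2 and Theorem 2(ii) also hold, with the same proofs, for the penalized estimators of Theorem 1. One replaces posterior probabilities by sampling probabilities in the hypotheses and conclusions.

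## 5 Discussion

The number of edges enters the rate of Shen et al. for $\Psi$ because of the prior. Edges that touch a directly affected outcome matter more for $\Psi$ than other edges do, and an edge-symmetric prior cannot express this. Escaping the lower bound while still exploiting sparsity in $\Omega$ requires giving up either the symmetry or the joint fit. Proposition 1 gives up the joint fit. Whether a tractable prior that links the edges to the support of $\Psi$ can be optimal for both matrices remains open.

The results have limits. They are asymptotic and worst-case, and our constants are large. They do not cover tuning by cross-validation, local modes found by path-following algorithms, or priors that are invariant only under relabeling the outcomes. Theorem 2(ii) also leaves open the case $s<s_0$.

## References

Bhattacharya, A., Dunson, D. B., Pati, D., and Pillai, N. S. (2016). Sub-optimality of some continuous shrinkage priors. arXiv:1605.05671.

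Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.*, 106.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.*, 2.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.*, 43.

Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: Posterior concentration for possibly sparse sequences. *Ann. Statist.*, 40.

Dempster, A. P. (1972). Covariance selection. *Biometrics*, 28.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28.

Hahn, P. R., Carvalho, C. M., Puelz, D., and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.*, 13.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.*, 27.

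Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

Ma, C., Lu, J., and Liu, H. (2017). Inter-subject analysis: Inferring sparse interactions with dense intra-graphs. arXiv:1709.07036.

McCarter, C. and Kim, S. (2014). On sparse Gaussian chain graph models. *Adv. Neural Inf. Process. Syst.*, 27.

Raskutti, G., Wainwright, M. J., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory*, 57.

Ritov, Y., Bickel, P. J., Gamst, A. C., and Kleijn, B. J. K. (2014). The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Statist. Sci.*, 29.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 16.

Shen, Y. and Solís-Lemus, C. (2020). Bayesian chain graph LASSO models to learn sparse microbial networks with predictors. arXiv:2012.08397.

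Shen, Y., Solís-Lemus, C., and Deshpande, S. K. (2022). Estimating sparse direct effects in multivariate regression with the spike-and-slab LASSO. arXiv:2207.07020; *Bayesian Anal.*, doi:10.1214/24-BA1430.

Yuan, X.-T. and Zhang, T. (2014). Partial Gaussian graphical model estimation. *IEEE Trans. Inform. Theory*, 60.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 11.

# Supplementary Materials

Section S1 proves Theorem 1, and Section S2 derives its consequences. Section S3 proves the upper bounds. Throughout, $n$ is sufficiently large. The constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $K$.

Let $S=Y^\top Y/n$. Up to a constant, the log-likelihood is $n\ell_Y(\theta)$, where

$$
\ell_Y(\theta)=\langle X^\top Y/n,\Psi\rangle-\tfrac12\langle S,\Omega\rangle+\tfrac12\log\det\Omega-\tfrac12\operatorname{tr}(\Psi^\top G\Psi\Omega^{-1}).
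$$

Write $B(\theta)=\Psi\Omega^{-1}$ and $\Gamma(\theta)=\mathbb E_\theta S=\Omega^{-1}+B(\theta)^\top GB(\theta)$. Then

$$
\nabla_\Psi\ell_Y=X^\top Y/n-GB(\theta),\qquad \nabla_\Omega\ell_Y=\tfrac12(\Gamma(\theta)-S).\tag{S1}
$$

In particular, the derivative with respect to an off-diagonal coordinate $\omega_{kl}=\omega_{lk}$ is $(\Gamma(\theta)-S)_{kl}$.

## S1 Proof of the two-point obstruction

Set $c_2=1/(8K)$. The constant $c_1$ is chosen in Lemma S1. Since $h\le r$ and $r^2=o(h)$, both $r$ and $h$ tend to zero.

Write $\Omega=D+\Delta$ for the diagonal and off-diagonal parts. Every point of $\mathcal N_0\cup\mathcal N_1$ satisfies

$$
\|\Psi-\Psi_0\|_F\le h,\qquad \|D-\Omega_1\|_{\rm op}\le\rho,\qquad\|\Delta\|_F\le3r.\tag{S2}
$$

The set defined by (S2) is convex, invariant under every $\sigma$, and contained in $\Theta$. Let

$$
\mathcal N_i'=\mathcal N_i\cap\{|u^\top\Omega v|\le h/100\}.
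$$

### S1.1 Decoy edges

**Lemma S1 (Decoys).** For a suitable $c_1$ and for $i=0,1$,

$$
\mathbb E_i\Pi(\mathcal N_i\setminus\mathcal N_i'\mid Y)\to0,\qquad \mathbb P_i(\hat\theta\in\mathcal N_i\setminus\mathcal N_i')\to0 .
$$

*Proof.* Fix $i$ and a sign $\varsigma\in\{-1,1\}$. It suffices to treat $E=\mathcal N_i\cap\{\varsigma u^\top\Omega v>h/100\}$.

*Step 1: the effect of a swap.* On (S2), put $H=D^{-1}$ and $g=Hu$. The vector $g$ is supported on $U$. In Frobenius norm,

$$
\Omega^{-1}=H-H\Delta H+O(r^2),\qquad \Psi^\top G\Psi=uu^\top+O(h).
$$

Since $r^2\le h$, it follows that

$$
\Gamma(\theta)=H+gg^\top-H\Delta H-H\Delta gg^\top-gg^\top\Delta H+O(h).\tag{S3}
$$

Let $F$ be an ordered list of $ab$ distinct pairs inside $W$. Let $w,w'\in\mathbb R^{ab}$ list the entries of $\Omega$ on $U\times V$ and on $F$. Apart from the remainder, the $U\times V$ block of (S3) is

$$
-(H_{UU}+g_Ug_U^\top)\Delta_{UV}H_{VV},
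$$

and its entry at a pair $\{k,l\}\subset W$ is $-H_{kk}H_{ll}\omega_{kl}$. In vector form,

$$
\Gamma_{UV}=-Aw+O(h),\qquad\Gamma_F=-A'w'+O(h),
$$

where $A$ and $A'$ are symmetric and depend on $\theta$ only through $D$. The eigenvalues of $A$ lie in $[1-o(1),2+o(1)]$, and those of $A'$ equal $1/K+o(1)$. Hence $c_0I\preceq A-A'\preceq2I$ with $c_0=(1-1/K)/2$.

Let $\sigma_F$ exchange $w$ and $w'$. Along the segment from $\theta$ to $\sigma_F\theta$, each of the two blocks has average value $(w+w')/2$. Integrating (S1) along this segment gives

$$
\begin{aligned}
\ell_Y(\sigma_F\theta)-\ell_Y(\theta)={}&\tfrac12\langle(A-A')(w+w'),w-w'\rangle\\
&+\langle S_{UV}-S_F,w-w'\rangle+O(h)\|w-w'\|.
\end{aligned}\tag{S4}
$$

The first term is at least $\frac{c_0}2\|w\|^2-\|w'\|^2$.

*Step 2: swaps that raise the likelihood.* By (S3), $\|\Gamma(\theta_i)_{UV}\|=O(h)$. Each entry of $S$ has variance $O(1/n)$, and $ab/n=o(h^2)$. Therefore $\|S_{UV}\|\le Ch$ with probability tending to one. We work on this event.

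Put $\epsilon=h/\sqrt{ab}$. For a constant $T$, define the set of decoys

$$
\mathcal P=\big\{\{k,l\}\subset W:\ k\ne l,\ \ T\epsilon\le-\varsigma S_{kl}\le(T+1)\epsilon\big\}.
$$

If $F\subset\mathcal P$, then $\|S_F+\varsigma T\epsilon\mathbf 1\|\le h$. Also $\epsilon\langle\mathbf 1,w\rangle=h\,u^\top\Omega v$ and $|\epsilon\langle\mathbf 1,w'\rangle|\le h\|w'\|$. Thus (S4) is at least

$$
\tfrac{c_0}2\|w\|^2-\|w'\|^2+Th\big(\varsigma u^\top\Omega v-\|w'\|\big)-C_0h\big(\|w\|+\|w'\|\big),
$$

where $C_0$ depends only on $K$. Note that $\frac{c_0}2\|w\|^2-C_0h\|w\|\ge-C_0^2h^2/(2c_0)$. Choosing $T=200\{2+C_0+C_0^2/(2c_0)\}$, we obtain

$$
\ell_Y(\sigma_F\theta)\ge\ell_Y(\theta)+h^2\quad\text{on }E_F:=E\cap\{\|w'\|\le h/200\}.\tag{S5}
$$

*Step 3: there are many decoys.* Set $c_1=1/\{2K(T+1)^2\}$. Under both models, the columns of $Y$ indexed by $W$ are independent $\mathcal N(0,K^{-1/2}I_n)$ vectors. Split $W$ into $W_1$ and $W_2$, each of size at least $q/5$.

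Given column $k\in W_1$, the variables $\sqrt nS_{kl}$ for $l\in W_2$ are i.i.d. centered normals. Their variance lies in $[1/(2K),2]$, except on an event of probability at most $2e^{-cn}$. Outside this event, each of these pairs belongs to $\mathcal P$ with conditional probability at least

$$
\sqrt{c_1L/(4\pi)}\,\exp\{-K(T+1)^2c_1L\}\ge e^{-L/2}.
$$

Since $qe^{-L/2}\ge\sqrt q$, a Chernoff bound and a union bound over $k$ give $|\mathcal P|\ge q^2e^{-L/2}/50$ with probability tending to one. On this event, (5) yields

$$
\frac{ab\,r^2}{|\mathcal P|h^2}\le\frac{50e^{-L/2}}{c_1L}\to0.\tag{S6}
$$

Because $r\ge h$, this also shows that $|\mathcal P|\ge ab$.

*Step 4: averaging over swaps.* Fix data in the events above, and draw $F$ uniformly among lists of $ab$ distinct members of $\mathcal P$. The matrix $\Omega_i$ has no edges inside $W$. So for every $\theta\in E$, the mean of $\|w'\|^2$ over $F$ is at most $ab\,r^2/|\mathcal P|$. By (S6) and Markov's inequality, $\theta\in E_F$ for at least half of the lists.

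By (S5) and edge symmetry,

$$
\int_{E_F}e^{n\ell_Y}d\Pi\le e^{-nh^2}\int_{\sigma_FE_F}e^{n\ell_Y}d\Pi .
$$

Hence $\Pi(E_F\mid Y)\le e^{-nh^2}$ for every $F$. Averaging over $F$ gives $\Pi(E\mid Y)\le2e^{-nh^2}\to0$.

Finally, each $\theta\in E$ admits a swap that raises the likelihood and preserves the penalty. Thus $\hat\theta\notin E$. ∎

### S1.2 Reversal of order

**Lemma S2 (Reversal).** There is a coupling of $Y_0\sim\mathbb P_0$ and $Y_1\sim\mathbb P_1$ under which $R=\ell_{Y_0}-\ell_{Y_1}$ satisfies, with probability tending to one,

$$
R(\theta)\le R(\theta')-h^2/20\qquad\text{for all }\theta\in\mathcal N_0',\ \theta'\in\mathcal N_1'.
$$

*Proof.* Let $x=Xe_1$, and let $Z$ be an $n\times q$ standard normal matrix. Set

$$
Y_i=x\beta_i^\top+ZQ_i,\qquad Q_i=\Omega_i^{-1/2},\qquad\beta_i=\Omega_i^{-1}\Psi_i^\top e_1.
$$

We have $\beta_0=u-hv+O(h^2)$, $\beta_1=u-hv/2$ and $\Omega_0^{-1}=\Omega_1^{-1}-hJ+O(h^2)$. The remainders and the matrix $Q_0-Q_1$ are supported on the span of $u$ and $v$. Moreover, $\|Q_0-Q_1\|_F=O(h)$.

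Since $\mathbb E\|X^\top Z(Q_0-Q_1)/n\|_F^2=p\|Q_0-Q_1\|_F^2/n$,

$$
X^\top(Y_0-Y_1)/n=-\tfrac h2Ge_1v^\top+E_1,\qquad\|E_1\|_F=o_P(h).\tag{S7}
$$

Next let $S_i=Y_i^\top Y_i/n$. The expansions above give $\Gamma(\theta_0)-\Gamma(\theta_1)=-\frac{3h}2J+O(h^2)$, with a remainder of rank at most two. With $z=Z^\top x/n$ and $N=Z^\top Z/n-I$,

$$
S_i-\Gamma(\theta_i)=\beta_iz^\top Q_i+Q_iz\beta_i^\top+Q_iNQ_i .
$$

The difference of these expressions for $i=0,1$ is a sum of six terms. Each contains a factor $\beta_0-\beta_1$ or $Q_0-Q_1$, of rank at most two and norm $O(h)$. Also $\|z\|+\|N\|_{\rm op}=O_P(\sqrt{q/n})$. Consequently, in nuclear norm and hence in Frobenius norm,

$$
S_0-S_1=-\tfrac{3h}2J+E_2,\qquad E_2=O_P\big(h^2+h\sqrt{q/n}\big).\tag{S8}
$$

The same calculation applies to the columns in $U\cup V$ alone. It bounds the nuclear norm of that principal block of $E_2$ by $O_P(h^2+h\sqrt{(a+b)/n})$, which is $O_P(h^2)$ because $a+b\le2ab$. The columns of $Y_0$ and $Y_1$ in $W$ coincide. Therefore

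$$
\sum_k|(E_2)_{kk}|=O_P(h^2).\tag{S9}
$$

Take $\theta\in\mathcal N_0'$ and $\theta'\in\mathcal N_1'$. Then $\|\Psi-\Psi'\|_F\le h$ and $\|\Omega-\Omega'\|_{\rm off}\le4r$, and corresponding diagonal entries differ by at most $2\rho$. The function $R$ is linear, so (S7)–(S9) and (5) give, uniformly in $\theta$ and $\theta'$,

$$
R(\theta)-R(\theta')=-\tfrac h2e_1^\top G(\Psi-\Psi')v+\tfrac{3h}2u^\top(\Omega-\Omega')v+o_P(h^2).
$$

Now $e_1^\top G(\Psi-\Psi')v\ge h/2-2Kc_2h=h/4$, while $u^\top(\Omega-\Omega')v\le h/50$. The right side is therefore at most $-h^2/8+3h^2/100+o_P(h^2)$. ∎

### S1.3 Proof of Theorem 1

The posterior $\Pi(\cdot\mid Y_0)$ has density proportional to $e^{nR}$ with respect to $\Pi(\cdot\mid Y_1)$. This density increases with $R$, so

$$
\Pi(R\le y\mid Y_0)\le\Pi(R\le y\mid Y_1)\qquad\text{for every }y.
$$

On the event of Lemma S2, taking $y=\sup_{\mathcal N_0'}R$ gives

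$$
\Pi(\mathcal N_0'\mid Y_0)+\Pi(\mathcal N_1'\mid Y_1)\le1 .
$$

Taking expectations and applying Lemma S1 proves the first claim.

For penalized estimators, adding the two optimality inequalities gives $R(\hat\theta(Y_0))\ge R(\hat\theta(Y_1))$. On the event of Lemma S2, we therefore cannot have both $\hat\theta(Y_0)\in\mathcal N_0'$ and $\hat\theta(Y_1)\in\mathcal N_1'$. Lemma S1 again completes the proof. ∎

## S2 From two points to rates

### S2.1 Proof of Theorem 2(ii)

Let $\mu=\min\{s,\sqrt d\}$, $a=\lfloor\mu/4\rfloor$ and $b=\lfloor d/(4\mu)\rfloor$. Since $\mu\ge\sqrt{s_0}$, we can make $a$ exceed any given constant by choosing $s_0$. Also $d/\mu=\max\{d/s,\sqrt d\}\le\min\{t,q\}$. Hence

$$
a\le s,\qquad a\le b\le\min\{t,q\}/4,\qquad d/64\le ab\le m .
$$

Apply Theorem 1 with

$$
L=\tfrac{\gamma^2}2\log n,\qquad r^2=2Mab\,\delta^2,\qquad\rho^2=M(q+2ab)\delta^2.\tag{S10}
$$

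Then $h^2=c_1\gamma^2ab\,\delta^2/2$. Thus $h\le r$, the ratio $r/h$ is constant, and $r,\rho\to0$. This gives the second condition in (5). The first holds because $L\le\frac\gamma2\log q$ and

$$
nr^2\le2Mq^{2-\gamma}\log n\le q^{2-\gamma/2}.
$$

By (3), the two constraints on $\Omega$ in $\mathcal N_i$ hold with posterior probability tending to one under $\theta_i$, for $i=0,1$. Under $\theta_1\in\Theta(a+b,0)$, (3) also gives $\|\Psi-\Psi_1\|_F^2\le2Mb\delta^2$. This is at most $c_2^2h^2$ once $a\ge4M/(c_1c_2^2\gamma^2)$.

Thus $\mathbb E_1\Pi(\mathcal N_1\mid Y)\to1$, and Theorem 1 forces $\mathbb E_0\Pi(\mathcal N_0\mid Y)\to0$. The constraints on $\Omega$ hold under $\theta_0$, so

$$
\mathbb E_0\Pi(\|\Psi-\Psi_0\|_F\le c_2h\mid Y)\to0 .
$$

Finally, $\theta_0\in\Theta(s,m)$ and $h^2\ge c_1\gamma^2d\delta^2/128$. ∎

### S2.2 Proof of Corollary 1

We may assume $M\ge1$. Take $b=\lfloor q/4\rfloor$ and $a_0\ge5$. Then $a\le b$ and $q\le ab\le q^{2-\gamma}$. The choices (S10) satisfy (5) as before, and (2) gives the constraints on $\Omega$ under both models.

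Under $\theta_1$, (2) gives $\|\Psi-\Psi_1\|_F^2\le Mq\delta^2\le5Mb\delta^2$. This is at most $c_2^2h^2$ for large enough $a_0$. We conclude as in Section S2.1, with $\theta_\star=\theta_0$. ∎

### S2.3 Proof of Corollary 2

Let $r_0$ be a contraction radius for $\Omega$ with $nr_0^2=o(q^2)$. Take

$$
a=b=\max\big\{1,\lfloor\min\{s,\sqrt m\}/2\rfloor\big\}.
$$

Then $2a\le s$, $a=o(q)$ and $\min\{m,s^2\}/16\le a^2\le m$.

Let $L\to\infty$ so slowly that $L\le\log q$ and $\max\{nr_0^2,mL\}\le q^2e^{-L}$. Set $r=\rho=\max\{r_0,h\}$. The first condition in (5) holds by construction. The second holds because

$$
r\big(r+\sqrt{q/n}\big)\le2q^2/n\le2/\sqrt n=o(h).
$$

Both models in (4) belong to $\Theta(s,m)$. Contraction for $\Psi$ at squared rate $\min\{m,s^2\}/n=o(h^2)$ would make both expectations in Theorem 1 tend to one, which is impossible. ∎

## S3 Proofs of the upper bounds

We identify $\theta$ with the vector containing the entries of $\Psi$ and the entries $\omega_{kl}$ with $k\le l$. It has at most $2n^2$ coordinates. Its squared Euclidean norm $\|\theta\|^2$ is within a factor of two of $\|\Psi\|_F^2+\|\Omega\|_F^2$.

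### S3.1 Contraction on slices

We need two facts about the likelihood. First, with $\Sigma=\Omega^{-1}$, the second derivative of $-\ell_Y$ in a direction $(P,\Delta)$ is

$$
\tfrac12\operatorname{tr}(\Sigma\Delta\Sigma\Delta)+\big\|G^{1/2}(P-\Psi\Sigma\Delta)\Sigma^{1/2}\big\|_F^2 .
$$

On the convex set $\Theta^+$, this lies between two positive constant multiples of $\|P\|_F^2+\|\Delta\|_F^2$. For the lower bound, use $\|P\|_F^2\le2\|P-\Psi\Sigma\Delta\|_F^2+C\|\Delta\|_F^2$.

Second, under $\theta_\star\in\Theta$, each entry of the score (S1) at $\theta_\star$ is a sum of a centered normal variable with variance $O(1/n)$ and, possibly, an average of $n$ i.i.d. centered products of normals with bounded variances. By Bernstein's inequality and a union bound,

$$
\|\nabla\ell_Y(\theta_\star)\|_\infty\le C\delta\tag{S11}
$$

with probability tending to one, uniformly in $\theta_\star$.

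Fix $\theta_\star\in\Theta(s,m)$ with $s\le t$, and data satisfying (S11). A *slice* is obtained by fixing all coordinates outside a set $I$. The next lemma is a standard comparison of posterior integrals, in the spirit of Castillo, Schmidt-Hieber and van der Vaart (2015).

**Lemma S3 (Slices).** Suppose that a slice contains a point $z=(\Psi_\star,\Omega^\dagger)$ such that

- $\|\Omega^\dagger-\Omega_\star\|_F\le1/(4K)$;
- at most $\nu$ of the coordinates $z_j$, $j\in I$, are non-zero, where $\nu\ge1$;
- $\partial_j\ell_Y(z)=\partial_j\ell_Y(\theta_\star)$ for every $j\in I$.

Then for every $x>0$, the conditional posterior on the slice satisfies

$$
\Pi_t\big(\|\theta-z\|^2>x\delta^2\mid Y,\text{slice}\big)\le n^{C\nu-cx}.
$$

*Proof.* Write $\xi=\theta-z$. On the intersection of the slice with $\Theta^+$, the two facts above give

$$
-\sum_{j\in I}\big(C\delta|\xi_j|+C\xi_j^2\big)\le\ell_Y(\theta)-\ell_Y(z)\le\sum_{j\in I}\big(C\delta|\xi_j|-2c\xi_j^2\big).
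$$

For every real $y$ we have $n(C\delta|y|-cy^2)\le C_1\log n$, where $C_1=C^2/(4c)$. Take $\alpha=C_1+2$ in the definition of $\Pi_t$.

Let $\pi_I$ be the product prior on the coordinates in $I$ before conditioning. Integrating over the part of the slice allowed by $\Pi_t$, and bounding the integrand by a product, gives

$$
\int e^{n\{\ell_Y(\theta)-\ell_Y(z)\}+cn\|\xi\|^2}d\pi_I\le n^{C_1\nu}(1+\eta n^{C_1})^{2n^2}\le e^2n^{C_1\nu}.
$$

For the normalizing constant, consider the box in which $\theta_j=0$ when $z_j=0$, and $|\xi_j|\le n^{-2}$ for the other $j\in I$. The box lies in $\Theta^+$, and its members have at most $s\le t$ direct effects. On the box, $n\{\ell_Y(\theta)-\ell_Y(z)\}\ge-\nu$. The coordinates of $z$ are bounded, so the box has $\pi_I$-mass at least

$$
(1-\eta)^{2n^2}(c\eta n^{-2})^\nu\ge n^{-C\nu}.
$$

The conditional posterior mean of $e^{cn\|\xi\|^2}$ is therefore at most $n^{C\nu}$. Markov's inequality completes the proof. ∎

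### S3.2 Proof of Theorem 2(i)

We apply Lemma S3 three times. In each case, Fubini's theorem turns a bound that is uniform over slices into a bound on the posterior.

*Step 1: all coordinates free.* Take $z=\theta_\star$ and $\nu=q+s+m$. With posterior probability at least $1-1/n$,

$$
\|\theta-\theta_\star\|^2\le C(q+s+m)\delta^2=o(1).\tag{S12}
$$

This is the second bound in (3). From now on, we need only consider slices that meet the set (S12).

*Step 2: fixing the isolated outcomes.* Fix the diagonal entries of those outcomes that have neither an edge nor a direct effect under $\theta_\star$. Let $z$ equal $\theta_\star$ with these entries replaced by their fixed values. By (S12), $z$ is within $o(1)$ of $\theta_\star$.

We have $B(z)=B(\theta_\star)$, and $\Gamma(z)$ differs from $\Gamma(\theta_\star)$ only at the fixed entries. By (S1), the score condition of Lemma S3 holds. At most $s+2m$ diagonal entries remain free, so we may take $\nu=3(s+m)$. This gives the first bound in (3). Hence $\Pi_t$ is $t$-adaptive.

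*Step 3: freeing only the relevant edges.* Let $\mathcal C_\star$ index the non-zero columns of $\Psi_\star$, and put $t'=\min\{2t,q\}$. For every $\Psi$ allowed by the prior, some set $\mathcal C\supset\mathcal C_\star$ of size $t'$ contains all non-zero columns of $\Psi$. There are at most $n^{t'}$ such sets.

Fix $\mathcal C$. Let $I$ consist of the entries of $\Psi$ in the columns $\mathcal C$, together with the entries $\omega_{kl}$ for $k\in\mathcal C_\star$ and $l\in\mathcal C$. Consider a slice on which the other columns of $\Psi$ vanish and which contains a point $(\tilde\Psi,\tilde\Omega)$ satisfying (S12). Among the precision matrices of this slice with eigenvalues in $[1/(2K),2K]$, let $\Omega^\dagger$ minimize

$$
f(\Omega)=\operatorname{tr}(\Omega_\star^{-1}\Omega)-\log\det\Omega .
$$

On this eigenvalue range, $f(\Omega)-f(\Omega_\star)$ lies between two positive constant multiples of $\|\Omega-\Omega_\star\|_F^2$. Since $f(\Omega^\dagger)\le f(\tilde\Omega)$, we obtain $\|\Omega^\dagger-\Omega_\star\|_F=o(1)$. The eigenvalue constraints are therefore inactive, and stationarity gives

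$$
\big[(\Omega^\dagger)^{-1}\big]_{kl}=\big[\Omega_\star^{-1}\big]_{kl}\qquad(k\in\mathcal C_\star,\ l\in\mathcal C).
$$

Put $z=(\Psi_\star,\Omega^\dagger)$. Because $\Psi_\star$ is supported on the columns $\mathcal C_\star$, the matrices $B(z)$ and $B(\theta_\star)$ agree on the columns $\mathcal C$. It follows that $\Gamma(z)$ and $\Gamma(\theta_\star)$ agree on $\mathcal C_\star\times\mathcal C$. By (S1), Lemma S3 applies with $\nu=2st'$.

Summing over $\mathcal C$, the posterior probability that (S12) holds and $\|\Psi-\Psi_\star\|_F^2>x\delta^2$ is at most $n^{t'+2Cst'-cx}$. This is at most $1/n$ when $x$ is a large multiple of $st'$.

Steps 2 and 3 together give the squared rate $\min\{s+m,st'\}\delta^2\le2(s+d)\delta^2$. ∎

### S3.3 Proof of Proposition 1

Let

$$
\hat B=(X^\top X)^{-1}X^\top Y,\qquad\hat\Sigma=(Y-X\hat B)^\top(Y-X\hat B)/(n-p).
$$

Let $\hat\Psi$ minimize $\|\Psi\|_1$ subject to $\|\Psi\hat\Sigma-\hat B\|_\infty\le C\delta$, where both norms are entrywise.

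Each entry of $\hat B-B(\theta_\star)$ is a centered normal variable with variance at most $K^2/n$. Each entry of $\Psi_\star(\hat\Sigma-\Omega_\star^{-1})$ is distributed as an average of $n-p$ i.i.d. centered products of normals with bounded variances. So for large $C$, the matrix $\Psi_\star$ is feasible with probability tending to one. Since $p+q=o(n)$, we also have $\hat\Sigma\succeq I/(2K)$ with probability tending to one. Both statements are uniform over $\Theta$.

On these events, let $P=\hat\Psi-\Psi_\star$. The inequality $\|\hat\Psi\|_1\le\|\Psi_\star\|_1$ implies $\|P\|_1\le2\sqrt s\|P\|_F$. Therefore

$$
\frac{\|P\|_F^2}{2K}\le\langle P,P\hat\Sigma\rangle\le2C\delta\|P\|_1\le4C\delta\sqrt s\,\|P\|_F,
$$

which proves the claim. ∎
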